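\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Zp}{\mathbb{Z}^{+}}

\begin{document}

\title{Coherence of countably many bets in complete betting systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stern and Kadane characterized coherence on a field in the smallest and the largest of their complete betting systems. What happens in between? Countably additive probabilities are coherent in a new system, $2F$, in which the events of a portfolio are summably close to finitely many fixed events. A complete system in which such a probability is coherent must lie within $2F$ if it is closed under shrinking events. For a probability on a $\sigma$-field that is not purely atomic, closure under exchanging events of equal price has the same effect. On a $\sigma$-field, we determine exactly the probabilities for which neither closure property is needed. They are also exactly those that satisfy Stern and Kadane's conjecture on the space of balances. The conjecture fails for Lebesgue measure, and it holds for the geometric distribution with ratio $q$ if and only if $q<1/2$.
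\end{abstract}

\maketitle

\section{Betting Systems}
\label{intro}

By de Finetti's theorem \cite{deFinetti}, prices on a field of events are safe against finitely many bets exactly when they form a finitely additive probability. With countably many bets, the conclusion depends on which infinite portfolios the broker may use. Some choices justify countable additivity, while others reject even the uniform distribution. This paper studies where the change occurs.

We use the framework of Stern and Kadane \cite{SK}. Throughout, $\C$ is a field of subsets of $\Omega$, $\sigma(\C)$ is the $\sigma$-field it generates, and $P:\C\to\mathbb{R}$ is a price assignment. A \emph{portfolio} is a sequence of bets $(\alpha_i,A_i)_{i\in\Zp}$ with stakes $\alpha_i\in\mathbb{R}$ and events $A_i\in\C$. Its \emph{price}, \emph{payoff} and \emph{balance} are the series
\[
  \sum_{i}\alpha_iP(A_i),\qquad \sum_{i}\alpha_iI_{A_i},\qquad \sum_{i}\alpha_i(I_{A_i}-P(A_i)).
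\]
A \emph{betting system} is a set of portfolios.

\begin{definition}
$P$ is coherent in the system $\Pi$, or $\Pi$-coherent, if there is no $\epsilon>0$ for which some portfolio of $\Pi$ has balance at most $-\epsilon$ at every point of $\Omega$.
\end{definition}

\begin{definition}
The following systems consist of all portfolios with the stated property.

\textbf{System 2} \cite{SK}: $\sum_i|\alpha_iP(A_i)|<\infty$ and the balance converges pointwise.

\textbf{System 2B} \cite{Beam}: $\sum_i|\alpha_i(I_{A_i}-P(A_i))|$ is a bounded function.

\textbf{System 2A} \cite{Adams}: $\sum_i|\alpha_i(I_{A_i}-P(A_i))|$ is finite everywhere.

\textbf{System 3} \cite{SK}: the price converges and the balance converges pointwise.
\end{definition}

Adams \cite{Adams} shows that coherence in system $2A$ implies countable additivity. Beam \cite{Beam} proves that the two are equivalent in system $2B$, and that rearranging a conditionally convergent portfolio can defeat the uniform distribution. Stern and Kadane prove the equivalence in systems $2$ and $2A$ \cite[Theorems 1 and 4]{SK}. They also prove that the system-$3$-coherent assignments are the countably additive probabilities for which $\Omega$ is a finite union of atoms \cite[Theorem 3]{SK}. In related work, Schervish, Seidenfeld and Kadane \cite{SSK} compare countable sums of bets with countable sums of scores, and Lopez-Wild \cite{LW} examines the role of the mode of convergence in betting arguments for countable additivity.

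Systems $2$ and $3$ are the two ends of a family introduced in \cite{SK}.

\begin{definition}
A system $\Pi$ is complete if it contains system $2$, is contained in system $3$, and is closed under
\begin{enumerate}[label=(\roman*)]
  \item negation, that is, changing the signs of all stakes;
  \item merging, that is, listing the bets of two portfolios alternately;
  \item rearrangement, whenever the rearranged portfolio is in system $3$.
\end{enumerate}
\end{definition}

We consider two questions. First, when is $P$ coherent in a complete system other than $2$ and $3$? Second, can such a system produce new balances without making $P$ incoherent? Stern and Kadane conjecture that it cannot \cite[Conjecture 1]{SK}. We know of no earlier answer to either question. Two more closure properties and one more system appear in our answers.

\begin{definition}
Consider all pairs consisting of a portfolio $(\alpha_i,A_i)_{i\in\Zp}$ in $\Pi$ and a portfolio $(\alpha_i,B_i)_{i\in\Zp}$ in system $3$ with the same stakes. $\Pi$ is hereditary if the second is in $\Pi$ whenever $B_i\subset A_i$ for all $i$. $\Pi$ is anonymous if the second is in $\Pi$ whenever $P(B_i)=P(A_i)$ for all $i$.
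\end{definition}

When $P$ is a probability, systems $2$ and $3$ have both properties. Anonymity says that, apart from convergence, the broker is restricted only through stakes and prices.

Let $P^*(H)$ be the infimum of $\sum_k|P(C_k)|$ over finite or countable covers of $H$ by events $C_k\in\C$. If $P$ is a countably additive probability, then $P^*$ is its Carath\'eodory extension on $\sigma(\C)$. In that case atoms, almost sure statements and the expectation $E$ refer to this extension. We call $E[X]$ \emph{undefined} when the positive and negative parts of $X$ both have infinite expectation.

\begin{definition}
\textbf{System 2F} consists of the portfolios whose balance converges pointwise and for which there are finitely many $T_1,\dots,T_r\in\sigma(\C)$, depending on the portfolio, with
\begin{equation}
  \label{eq2F}
  \sum_{i}|\alpha_i|\min_{j\le r}P^*(A_i\triangle T_j)<\infty .
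\end{equation}
\end{definition}

Section \ref{sec2F} shows that coherence in system $2F$ is equivalent to countable additivity. Section \ref{secHer} characterizes coherence, on any field, in every hereditary complete system. Theorems 1 and 3 of \cite{SK} are the two extreme cases of this result. Section \ref{secAnon} does the same for anonymous complete systems, when $\C$ is a $\sigma$-field and $P$ is not purely atomic. In both settings a countably additive $P$ is $\Pi$-coherent exactly when $\Pi$ is contained in system $2F$. Section \ref{secBal} finds all probabilities on a $\sigma$-field for which this criterion is valid in every complete system. It also shows that the conjecture is true for these probabilities and false for all others on a $\sigma$-field. Section \ref{secAlt} treats two variants of coherence.

Two lemmas are used repeatedly. The first adapts Theorems 2 and 5 of \cite{SK}, and the truncation argument for part (b) comes from there.

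\begin{lemma}
\label{mean}
Let $P$ be a countably additive probability.
\begin{enumerate}[label=(\alph*)]
  \item $Z:\Omega\to\mathbb{R}$ is a balance in system $2$ iff it is a pointwise limit of $\C$-measurable simple functions and $E[Z]=0$.
  \item If $\Pi$ is complete, then $P$ is $\Pi$-coherent iff the expectation of every balance in $\Pi$ is zero or undefined.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In system $2$ the balance converges absolutely in $L^1$, so the conditions are necessary. Conversely, let $Z_n\to Z$ pointwise with $Z_n$ simple, and let $\tau_m$ denote truncation to $[-m,m]$. By bounded convergence there are increasing $n(m)$ with $E|\tau_m(Z_{n(m)})-\tau_m(Z)|\le 1/m$. Then $W_m=\tau_m(Z_{n(m)})$ tends to $Z$ pointwise and in $L^1$. Passing to a subsequence and putting $W_0=0$, we may assume $\sum_mE|W_m-W_{m-1}|<\infty$.

Write each $W_m-W_{m-1}$ as the payoff of a finite block of bets on disjoint events, and list the blocks in order. Then $\sum_i|\alpha_i|P(A_i)<\infty$ and the price is $E[Z]=0$. At any $w$, a partial payoff ending in block $m$ equals $W_{m-1}(w)$ or $W_m(w)$. Hence the balance is $Z$.

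(b) A balance that is at most $-\epsilon$ has negative expectation, so the condition is sufficient. Suppose a balance $X$ has a nonzero, possibly infinite, expectation. After negation, $E[X]<0$. For large $M$, the function $Y=\max(X,-M)$ is integrable and $E[Y]<0$. By (a), $E[Y]-Y$ is a balance in system $2$. Merging gives the balance $X-Y+E[Y]\le E[Y]<0$.
\end{proof}

Theorem 2 of \cite{SK} describes balances up to versions and omits the pointwise limit condition. That condition is automatic for random variables on a $\sigma$-field, but it is needed on general fields. For instance, take fair coin tossing on the clopen subsets of $\{0,1\}^{\Zp}$. By Baire's theorem, every balance has a point of continuity. If a Borel set $B$ and its complement have positive measure in every nonempty open set, then no version of $I_B-P^*(B)$ has such a point.

The \emph{double} of $(\alpha_i,A_i)_{i\in\Zp}$ is the portfolio
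\[
  (\alpha_1,A_1),(-\alpha_1,A_1),(\alpha_2,A_2),(-\alpha_2,A_2),\dots
\]
It is in system $3$ iff $\alpha_iP(A_i)\to0$ and $\alpha_iI_{A_i}\to0$ pointwise. A complete system contains the double of each of its portfolios. The next lemma develops the rearrangement device of \cite{Beam} and \cite[Lemma 5]{SK}.

\begin{lemma}
\label{delay}
Let $P$ be a countably additive probability, and let a complete system $\Pi$ contain the double of $(\alpha_i,B_i)_{i\in\Zp}$. Suppose that $J\subset\Zp$ satisfies $\sum_{i\in J}|\alpha_i|P(B_i)=\infty$, and that each point lies in $B_i$ for only finitely many $i\in J$. Then $P$ is not $\Pi$-coherent.
\end{lemma}

\begin{proof}
Put $m_i=|\alpha_i|P(B_i)$, so that $m_i\to0$. Rearrange the double in rounds $i=1,2,\dots$ If $i\notin J$, list both bets with index $i$. If $i\in J$, list $(|\alpha_i|,B_i)$ and call $i$ open. Then, as long as the sum of $m_j$ over the open indices exceeds $1$, close the least open index $j$ by listing $(-|\alpha_j|,B_j)$. Since $\sum_{i\in J}m_i=\infty$, every open index is eventually closed. Thus every bet is listed exactly once.

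After the first closing, the sum over the open indices lies between $1-m_j$ and $1+m_k$, where $j$ is the index most recently closed and $k$ the one most recently opened. In round $i$, the partial price differs from this sum by at most $m_i$. Hence the price converges to $1$.

Fix $w\in\Omega$. From some round on, all $j\in J$ with $w\in B_j$ have been closed. In each later round $i$, the partial payoff at $w$ has absolute value at most $|\alpha_i|I_{B_i}(w)$, which tends to $0$. The rearranged portfolio is therefore in system $3$, hence in $\Pi$, and its balance is $-1$.
\end{proof}

\section{Betting system 2F}
\label{sec2F}

Taking $T_1=\emptyset$ shows that system $2F$ contains system $2$. Suppose $P$ is a countably additive probability. Since $\min\{P(A),1-P(A)\}\le|I_A-P(A)|$, the events $\emptyset$ and $\Omega$ show that system $2F$ contains systems $2A$ and $2B$. If $\Omega$ is a finite union of atoms, the unions of these atoms show that it contains system $3$. So Theorem \ref{thm2F} includes the sufficiency part of the known characterization for each of these four systems.

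\begin{theorem}
\label{thm2F}
$P$ is system-$2F$-coherent iff $P$ is a countably additive probability.
\end{theorem}

\begin{proof}
System $2F$ contains system $2$, and every system-$2$-coherent $P$ is a countably additive probability \cite[Lemma 2]{SK}. The converse follows from Lemma \ref{fair}.
\end{proof}

\begin{lemma}
\label{fair}
If $P$ is a countably additive probability, then every balance in system $2F$ converges in $L^1$ and has expectation $0$.
\end{lemma}

\begin{proof}
Let $T(i)$ attain the $i$th minimum in \eqref{eq2F}, and write
\[
  I_{A_i}-P(A_i)=\bigl(I_{T(i)}-P^*(T(i))\bigr)+R_i .
\]
Since $E|R_i|\le2P^*(A_i\triangle T(i))$, the series $\sum_i\alpha_iR_i$ converges a.s.\ and in $L^1$. Hence $\sum_i\alpha_i(I_{T(i)}-P^*(T(i)))$ converges a.s. Its partial sums are constant on the cells of the finite partition generated by $T_1,\dots,T_r$, so it too converges in $L^1$. Thus the balance is an $L^1$ limit of functions with expectation $0$.
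\end{proof}

\section{Hereditary betting systems}
\label{secHer}

Theorem \ref{thmHer} gives a single criterion for all hereditary complete systems, with no further assumption on the field or the prices.

\begin{theorem}
\label{thmHer}
Let $\Pi$ be complete and hereditary. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
  \item $P$ is $\Pi$-coherent.
  \item $P$ is a countably additive probability and, for each portfolio in $\Pi$, there is a finite, possibly empty, union $F$ of atoms such that
  \begin{equation}
    \label{eqHer}
    \sum_i|\alpha_i|P^*(A_i\setminus F)<\infty .
  \end{equation}
  \item $P$ is a countably additive probability and $\Pi$ is contained in system $2F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Since $\Pi$ contains system $2$, $P$ is a countably additive probability. Suppose that a portfolio $(\alpha_i,A_i)_{i\in\Zp}$ in $\Pi$ violates \eqref{eqHer} for every $F$, and take the events $B_i\subset A_i$ of Lemma \ref{localize} below. The double of $(\alpha_i,B_i)_{i\in\Zp}$ is in system $3$ and is obtained from the double of $(\alpha_i,A_i)_{i\in\Zp}$ by shrinking events. It is therefore in $\Pi$, and Lemma \ref{delay} with $J=\Zp$ contradicts (i). This proves (ii).

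Given \eqref{eqHer}, let $T_1,\dots,T_r$ be all unions of the atoms that make up $F$, including $\emptyset$. Each $A_i\cap F$ equals one of them a.s., so \eqref{eq2F} holds. Thus (ii) implies (iii). Finally, (iii) implies (i) by Theorem \ref{thm2F}.
\end{proof}

\begin{lemma}
\label{localize}
Let $P$ be a countably additive probability, and let $(\alpha_i,A_i)_{i\in\Zp}$ violate \eqref{eqHer} for every finite union $F$ of atoms. Then there are $B_i\in\C$, $B_i\subset A_i$, such that $\sum_i|\alpha_i|P(B_i)=\infty$ and each point lies in $B_i$ for only finitely many $i$.
\end{lemma}

\begin{proof}
Define measures on $\sigma(\C)$ by
\[
  \nu_n(H)=\sum_{i\le n}|\alpha_i|P^*(A_i\cap H),\qquad \nu(H)=\sup_n\nu_n(H).
\]
Call $H$ \emph{heavy} if $\nu(H\setminus F)=\infty$ for every finite union $F$ of atoms. By assumption $\Omega$ is heavy. If a union of two sets is heavy, then so is one of the two.

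We claim that each heavy $H\in\C$ splits into two members of $\C$, each of $\nu$-measure greater than $1$. Choose $n$ with $\nu_n(H)>2$ and $\eta>0$ with $\eta\sum_{i\le n}|\alpha_i|<1$. By Saks' lemma \cite[Lemma IV.9.7]{DS}, $H$ has a finite partition in $\sigma(\C)$ each of whose members is an atom or has probability at most $\eta$. As $H$ is heavy, some member $S$ has $P^*(S)\le\eta$ and $\nu(S)=\infty$. Then $\nu_n(S)<1$, so for large $N$ we have
\[
  \nu_N(S)>1\quad\text{and}\quad\nu_N(H\setminus S)>1 .
\]
There are $S'\in\C$ with $S'\subset H$ and $P^*(S\triangle S')$ arbitrarily small. Both inequalities hold for a close enough $S'$, which proves the claim.

One of the two parts is again heavy. Set the other aside and repeat, starting from $\Omega$. This gives disjoint $H_1,H_2,\dots\in\C$ with $\nu(H_k)>1$. For fixed $n$, $\nu_n(H_k)\to0$ as $k\to\infty$. After passing to a subsequence of the $H_k$, we can therefore choose $0=n_0<n_1<\cdots$ with
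\[
  \nu_{n_k}(H_k)-\nu_{n_{k-1}}(H_k)>1/2 .
\]
The events $B_i=A_i\cap H_k$, for $n_{k-1}<i\le n_k$, have the required properties.
\end{proof}

In system $2$, condition \eqref{eqHer} holds with $F=\emptyset$, and we recover \cite[Theorem 1]{SK}. In system $3$, the portfolio $((-1)^i/i,\Omega)_{i\in\Zp}$ forces $P^*(F)=1$, and such an $F$ serves for every portfolio. In that case each atom agrees a.s.\ with a member of $\C$, by approximation, and we recover \cite[Theorem 3]{SK}. The next example shows how little the summability condition of system $2$ can be relaxed.

\begin{example}
Let $P$ be a countably additive probability. Let $h$ be nondecreasing on $[0,1]$, with $h(0)=0$ and $0<h(p)\le p$ for $p>0$. Let $\Pi_h$ consist of the portfolios in system $3$ with $\sum_i|\alpha_i|h(P(A_i))<\infty$. Then $P$ is $\Pi_h$-coherent iff
\[
  \inf\{h(P(A))/P(A):A\in\C,\ P(A)>0\}>0 .
\]
\end{example}

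\begin{proof}
$\Pi_h$ is complete and hereditary. If the infimum is positive, $\Pi_h$ is system $2$. Otherwise choose $C_k\in\C$ with $0<h(P(C_k))\le2^{-k}P(C_k)$, so that $P(C_k)\to0$. For $k=1,2,\dots$ in turn, list finitely many bets on $C_k$ with stakes in $(0,1/k]$ adding up to $1/P(C_k)$. The double of this portfolio is in $\Pi_h$. For any finite union $F$ of atoms, $P^*(C_k\cap F)=0$ for all large $k$. Hence \eqref{eqHer} fails.
\end{proof}

\section{Anonymous betting systems}
\label{secAnon}

In this section and the next, $\C$ is a $\sigma$-field and $P$ is a countably additive probability. Theorem \ref{thmAnon} shows that system $2F$ also marks the limit of coherence for rules phrased in terms of stakes and prices, provided $P$ has a nonatomic part.

\begin{theorem}
\label{thmAnon}
Let $P$ be a countably additive probability on a $\sigma$-field that is not purely atomic, and let $\Pi$ be complete and anonymous. Then $P$ is $\Pi$-coherent iff $\Pi$ is contained in system $2F$. If $P$ is nonatomic, this holds iff every portfolio in $\Pi$ satisfies
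\[
  \sum_i|\alpha_i|P(A_i)(1-P(A_i))<\infty .
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm2F} gives sufficiency; for the last condition use the events $\emptyset$ and $\Omega$ in \eqref{eq2F}. Necessity is Lemma \ref{anonNec}, which rests on Lemma \ref{universal}.
\end{proof}

Lemma \ref{universal} uses no rearrangement. The stakes, the prices and their order are all fixed in advance, and the broker chooses only the events.

\begin{lemma}
\label{universal}
Let $P$ be nonatomic. Suppose that $\alpha_i\to0$, $p_i\in[0,1]$ and $\sum_i|\alpha_i|p_i(1-p_i)=\infty$. For every real random variable $X$ there are $A_i\in\C$ with $P(A_i)=p_i$ such that $\sum_i\alpha_i(I_{A_i}-p_i)=X$ at every point of $\Omega$.
\end{lemma}

\begin{proof}
Since $\alpha(I_A-p)=-\alpha(I_{A^c}-(1-p))$, we may assume $p_i\le1/2$. Put $m_i=|\alpha_i|p_i$, so that $\sum_im_i=\infty$.

We use a standard sorting step. Suppose $P(D)>0$, a random variable $R$ has oscillation $\sup_DR-\inf_DR\le\omega$, and $|\alpha|\le\omega$. For each $t\in[0,1]$ there is $A\subset D$ with $P(A\mid D)=t$ such that $R-\alpha I_A$ has oscillation at most $\omega$ on $D$. Indeed, for $\alpha\ge0$, nonatomicity lets us choose $A$ with $R(w)\ge R(w')$ for all $w\in A$ and $w'\in D\setminus A$. For such pairs $R(w)-\alpha-R(w')\in[-\omega,\omega]$, and differences within $A$ or within $D\setminus A$ do not change. For $\alpha<0$, reverse the order.

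Choose events $G_1\subset G_2\subset\cdots$ such that $0<P(G_k)<1$, $P(G_k)\to1$ and $X$ is bounded on each $G_k$. We choose the $A_i$ in blocks $n_{k-1}<i\le n_k$, with $n_0=0$, and write
\[
  R_n=X-\sum_{i\le n}\alpha_i(I_{A_i}-p_i).
\]
Suppose the first $k-1$ blocks are chosen, and put $\omega_k=1/k+\sup_{i>n_{k-1}}|\alpha_i|$. The function $R_{n_{k-1}}$ is bounded on $G_k$. So, up to a null set, $G_k$ is a finite disjoint union of cells $D$ of positive probability on which $R_{n_{k-1}}$ has oscillation at most $\omega_k$. Put $r_D=E[R_{n_{k-1}}\mid D]$. The rest of $\Omega$ forms one more cell $D_0$, of positive probability. Define $r_{D_0}$ so that $\sum_Dr_DP(D)=0$, where the sum includes $D_0$.

Choose $n_k$ so that $M=\sum_{n_{k-1}<i\le n_k}m_i$ exceeds every $|r_D|$. For the successive indices $i$ of the block, choose $A_i$ so that, on every cell,
\[
  P(A_i\mid D)=p_i\bigl(1+\operatorname{sgn}(\alpha_i)\,r_D/M\bigr)\in[0,1].
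\]
On each $D\ne D_0$, use the sorting step to keep the oscillation of $R_i$ at most $\omega_k$. Then $P(A_i)=p_i$ and
\[
  E[\alpha_i(I_{A_i}-p_i)\mid D]=m_ir_D/M .
\]
Thus, for $D\ne D_0$, $E[R_n\mid D]$ moves monotonically from $r_D$ to $0$ during the block. Consequently, a.s.\ on $G_k$,
\[
  |R_{n_k}|\le\omega_k,\qquad |R_n|\le|R_{n_{k-1}}|+2\omega_k\quad(n_{k-1}<n\le n_k).
\]
For $k\ge2$ this gives $|R_n|\le\omega_{k-1}+2\omega_k$ throughout block $k$, a.s.\ on $G_{k-1}$. Since $\omega_k\to0$, we have $R_n\to0$ outside a null event $N$.

On $N$, redefine the events recursively by putting $w\in A_i$ iff $\alpha_iR_{i-1}(w)>0$. The events remain measurable and keep their probabilities. Step $i$ now changes $R_{i-1}(w)$ by an amount between $m_i$ and $|\alpha_i|$, directed towards $0$ if $R_{i-1}(w)\neq0$. As $\sum_im_i=\infty$, the sequence $R_i(w)$ reaches or crosses $0$ infinitely often. Since $|R_i(w)|\le\max\{|R_{i-1}(w)|,|\alpha_i|\}$ and $\alpha_i\to0$, it tends to $0$.
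\end{proof}

\begin{lemma}
\label{anonNec}
Under the assumptions of Theorem \ref{thmAnon}, if $P$ is $\Pi$-coherent then each portfolio in $\Pi$ satisfies \eqref{eq2F}. If $P$ is nonatomic, the events $\emptyset$ and $\Omega$ suffice.
\end{lemma}

\begin{proof}
Let $G$ be the complement of the union of a maximal disjoint family of atoms, and let $\theta=P(G)>0$. Choose a finite union $F$ of these atoms so that $L=\Omega\setminus(F\cup G)$ has $P(L)\le\theta/2$. For nonatomic $P$, $F$ is empty. Given a portfolio in $\Pi$, put
\[
  p_i=P(A_i),\qquad y_i=\min\{P(A_i\setminus F),P(A_i^c\setminus F)\}\le\min\{p_i,3\theta/4\}.
\]
Then $y_i=P(A_i\triangle T)$ for some $T$ in the finite field generated by the atoms making up $F$. It suffices to show $\sum_i|\alpha_i|y_i<\infty$. Suppose the sum is infinite. There are two cases.

\emph{Case 1: for every $\delta>0$, the sum over $\{i:p_i\ge\delta\}$ is finite.} There are then disjoint finite sets $J_k$ with $p_i\le\theta/k$ on $J_k$ and $\sum_{i\in J_k}|\alpha_i|p_i\ge1$. Let $J=\bigcup_kJ_k$, and let $\xi:G\to(0,1]$ be uniformly distributed under $P(\cdot\mid G)$. Put $B_i=\{w\in G:\xi(w)\le p_i/\theta\}$ for $i\in J$, and $B_i=A_i$ otherwise. Then $P(B_i)=p_i$, and each point lies in $B_i$ for only finitely many $i\in J$. The double of $(\alpha_i,B_i)_{i\in\Zp}$ is in system $3$, so it is in $\Pi$ by anonymity. Lemma \ref{delay} contradicts coherence.

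\emph{Case 2: for some $\delta>0$, the sum over $J=\{i:p_i\ge\delta\}$ is infinite.} Since the price converges, $\alpha_i\to0$ along $J$. For $i\in J$ define
\[
  (K_i,x_i)=
  \begin{cases}
    (A_i\cap F,\ y_i/\theta)&\text{if }y_i=P(A_i\setminus F),\\
    ((A_i\cap F)\cup L,\ 1-y_i/\theta)&\text{otherwise.}
  \end{cases}
\]
In both cases $P(K_i)+\theta x_i=p_i$ and $x_i(1-x_i)\ge y_i/4$. Apply Lemma \ref{universal} on $(G,P(\cdot\mid G))$, with $X=-1$, to the sequence that lists $(\alpha_i,x_i),(-\alpha_i,x_i)$ for the successive $i\in J$. It yields $B_i,B_i'\subset G$, each of probability $\theta x_i$, with
\[
  \sum_{i\in J}\alpha_i(I_{B_i}-I_{B_i'})=-I_G .
\]
In the double of $(\alpha_i,A_i)_{i\in\Zp}$, replace the two copies of $A_i$ by $K_i\cup B_i$ and $K_i\cup B_i'$, for each $i\in J$. No price changes, so the total price is $0$. The terms of the payoff tend to $0$ pointwise, and its even partial sums tend to $-I_G$. The new portfolio is thus in system $3$, and in $\Pi$ by anonymity. Its balance has expectation $-\theta$, contrary to Lemma \ref{mean}(b).
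\end{proof}

\section{The Space of Balances}
\label{secBal}

We now assume only completeness. Conjecture 1 of \cite{SK} asserts that, when $P$ is strongly coherent in a complete system, each balance of that system agrees a.s.\ with a balance of system $2$. By Proposition \ref{propAlt} below, strong coherence can be read here as coherence. On a $\sigma$-field, the answer depends on whether small disjoint events can have probabilities whose ratio is close to $1$.

\begin{definition}
$P$ is separated if there are $c,\delta>0$ such that
\[
  |P(U)-P(V)|\ge c\,P(U\cup V)
\]
for all disjoint $U,V\in\C$ with $P(U\cup V)\le\delta$.
\end{definition}

\begin{theorem}
\label{thmSep}
Let $P$ be a countably additive probability on a $\sigma$-field. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
  \item $P$ is separated.
  \item For every complete $\Pi$, $P$ is $\Pi$-coherent iff $\Pi$ is contained in system $2F$.
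  \item Whenever $P$ is coherent in a complete $\Pi$, each balance in $\Pi$ agrees a.s.\ with a balance in system $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{sepNec} and Theorem \ref{thm2F} show that (i) implies (ii). Lemmas \ref{fair} and \ref{mean}(a) show that (ii) implies (iii). Balances in system $2$ are integrable, so Lemma \ref{ties} shows that (iii) fails when (i) does.
\end{proof}

We need Troyanski's extension of the L\'evy--Steinitz theorem \cite{Troyanski}; see also \cite{Banaszczyk,Larson}. Let $\sum_iv_i$ be a series of real sequences that converges coordinatewise to $s$. Let $\Gamma$ be the space of finitely supported sequences $\gamma$ with $\sum_i|\langle\gamma,v_i\rangle|<\infty$. The theorem states that, if $\langle\gamma,x\rangle=0$ for all $\gamma\in\Gamma$, then some rearrangement of the series converges coordinatewise to $s+x$.

\begin{lemma}
\label{sepNec}
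If $P$ is separated and coherent in a complete system $\Pi$, then each portfolio in $\Pi$ satisfies \eqref{eq2F}.
\end{lemma}

\begin{proof}
A nonatomic part would contain disjoint events of equal and arbitrarily small positive probability. So there are disjoint atoms $D_1,D_2,\dots$ of total probability $1$. If there are finitely many, their unions give \eqref{eq2F}. Assume there are infinitely many, and fix $(\alpha_i,A_i)_{i\in\Zp}$ in $\Pi$. After removing a null event from each $D_k$, every $I_{A_i}$ is constant on every $D_k$. Choose $w_k\in D_k$, let $N=\Omega\setminus\bigcup_kD_k$, and put
\[
  v_i=\alpha_i\bigl(P(A_i),I_{A_i}(w_1),I_{A_i}(w_2),\dots\bigr),
\]
with coordinates numbered from $0$. The series $\sum_iv_i$ converges coordinatewise.

Suppose that every $\gamma\in\Gamma$ has $\gamma_0=0$. Troyanski's theorem, with $x=(1,0,0,\dots)$, gives a permutation $\pi$ that raises the price by $1$ and preserves the payoff outside $N$. To obtain convergence on $N$, note that $(-\alpha_i,A_i\cap N)_{i\in\Zp}$ is in system $2$. Hence $\Pi$ contains the portfolio that lists the pairs
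\[
  (\alpha_i,A_i),\ (-\alpha_i,A_i\cap N)
\]
in their natural order. Now list the same pairs in the order $\pi$. On $N$ each pair cancels and the terms tend to $0$, so both orders give payoff $0$ there. The second list is therefore in system $3$, and so in $\Pi$. It has the same payoff as the first and costs $1$ more. Merging it with the negation of the first gives balance $-1$, a contradiction.

Hence some $\gamma\in\Gamma$ has $\gamma_0=1$. Put $t_i=-\sum_{k\ge1}\gamma_kI_{A_i}(w_k)$ and $e_i=|P(A_i)-t_i|$. Then
\begin{equation}
  \label{eqErr}
  \sum_i|\alpha_i|e_i<\infty .
\end{equation}
Let $c,\delta$ be as in the definition of separation. Choose $K$ such that $\gamma_k=0$ for $k>K$ and $P(D_1\cup\dots\cup D_K)\ge1-\delta$. Divide the indices into finitely many nonempty classes, according to which of $D_1,\dots,D_K$ lie in $A_i$. For $i,j$ in one class $J$, we have $t_i=t_j$ and $P(A_i\triangle A_j)\le\delta$. Separation, applied to $A_i\setminus A_j$ and $A_j\setminus A_i$, gives
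\begin{equation}
  \label{eqCauchy}
  c\,P(A_i\triangle A_j)\le|P(A_i)-P(A_j)|\le e_i+e_j .
\end{equation}

If $\inf_{i\in J}e_i>0$, then $\sum_{i\in J}|\alpha_i|<\infty$ by \eqref{eqErr}, and we put $T_J=\emptyset$. Otherwise choose $j_n\in J$, not necessarily distinct, with $e_{j_n}\to0$. By \eqref{eqCauchy}, the indicators of $A_{j_n}$ converge in $L^1$ to the indicator of some $T_J\in\C$, and $cP(A_i\triangle T_J)\le e_i$ for all $i\in J$. In either case $\sum_{i\in J}|\alpha_i|P(A_i\triangle T_J)<\infty$. The events $T_J$ give \eqref{eq2F}.
\end{proof}

The next lemma is our source of coherent systems that go beyond $2F$.

\begin{lemma}
\label{blocks}
Let $(D_k)_{k\in\Zp}$ be a partition of $\Omega$ into events. Let $\A\subset\C$ be such that $\{A\cap D_k:A\in\A\}$ is finite for each $k$, and let $T\in\A$ have $P(T)>0$. Put
\[
  \rho(A)=\sum_k|P(A\cap D_k)-P(T\cap D_k)| .
\]
Let $\Pi$ consist of the portfolios in system $3$ for which there is $J\subset\Zp$ with
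\[
  A_i\in\A\ \ (i\in J),\qquad \sum_{i\in J}|\alpha_i|\rho(A_i)<\infty,\qquad \sum_{i\notin J}|\alpha_i|P(A_i)<\infty .
\]
\begin{enumerate}[label=(\alph*)]
  \item $\Pi$ is complete and $P$ is $\Pi$-coherent.
  \item For each $k$, let $Y_k=\sum_l\beta_{k,l}(I_{A_{k,l}}-I_T)$ be a finite sum, with $A_{k,l}\in\A$, that vanishes outside $D_k$. If $\sum_{k,l}|\beta_{k,l}|\rho(A_{k,l})<\infty$, then $\sum_kY_k-\sum_kE[Y_k]$ is a balance in $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $J=\emptyset$ shows that $\Pi$ contains system $2$. The existence of $J$ is preserved by negation, merging and rearrangement, so $\Pi$ is complete.

Let $X$ be the balance of a portfolio in $\Pi$. Its price converges, $|P(A)-P(T)|\le\rho(A)$ and $P(T)>0$. It follows that $a=\sum_{i\in J}\alpha_i$ converges in the natural order. Put
\[
  \Omega_m=D_1\cup\dots\cup D_m,\qquad \kappa_m(A)=P(A\cap\Omega_m)-P(A)P(\Omega_m).
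\]
The part of the balance with $i\notin J$ converges a.s.\ and in $L^1$. Hence the part with $i\in J$ converges a.s. On $\Omega_m$, its partial sums are constant on the cells of one finite partition, so they converge in $L^1(\Omega_m)$. We may therefore integrate term by term over $\Omega_m$:
\[
  E[XI_{\Omega_m}]=\sum_{i\notin J}\alpha_i\kappa_m(A_i)+\sum_{i\in J}\alpha_i\bigl(\kappa_m(A_i)-\kappa_m(T)\bigr)+a\,\kappa_m(T).
\]
For every $A$ we have $\kappa_m(A)\to0$, $|\kappa_m(A)|\le P(A)$ and $|\kappa_m(A)-\kappa_m(T)|\le2\rho(A)$. By dominated convergence, the right side tends to $0$ as $m\to\infty$. If $E[X]$ is defined, the left side tends to $E[X]$. So $E[X]$ is zero or undefined, and Lemma \ref{mean}(b) gives coherence.

(b) Let $b_k=\sum_l|\beta_{k,l}|$ and choose positive integers $N_k$ with $b_k/N_k\to0$. Form block $k$ by listing the pairs $(\beta_{k,l}/N_k,A_{k,l}),(-\beta_{k,l}/N_k,T)$ for all $l$, and repeating this list $N_k$ times. List the blocks in order. A partial payoff ending in block $k$ is uniformly within $2b_k/N_k$ of $Y_1+\dots+Y_{k-1}+\lambda Y_k$ for some $\lambda\in[0,1]$. The partial price is its expectation. At each point at most one $Y_k$ is nonzero, and
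\[
  \sum_k|E[Y_k]|\le\sum_{k,l}|\beta_{k,l}|\rho(A_{k,l})<\infty .
\]
Hence the payoff is $\sum_kY_k$ and the price is $\sum_kE[Y_k]$. Since $\rho(T)=0$, the portfolio is in $\Pi$ with $J=\Zp$.
\end{proof}

\begin{lemma}
\label{ties}
If $P$ is not separated, then $P$ is coherent in a complete system that has a nonintegrable balance.
\end{lemma}

\begin{proof}
Choose successively pairs of disjoint events $U_k',V_k'$ such that $s_k=P(U_k'\cup V_k')$ satisfies
\[
  |P(U_k')-P(V_k')|<4^{-k}s_k,\qquad 0<s_{k+1}\le4^{-k-1}s_k .
\]
Then $\sum_{j>k}s_j\le4^{-k}s_k$. Obtain $U_k$ and $V_k$ by removing $\bigcup_{j>k}(U_j'\cup V_j')$ from $U_k'$ and $V_k'$. The events $U_1,V_1,U_2,V_2,\dots$ are pairwise disjoint, and
\[
  P(U_k\cup V_k)\ge3s_k/4,\qquad |P(U_k)-P(V_k)|\le2\cdot4^{-k}s_k .
\]
In particular $P(V_k)>0$.

Let $D_k=U_k\cup V_k$ for $k\ge2$, and let $D_1$ be the rest of $\Omega$. Put
\[
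  T=\bigcup_kV_k,\qquad T_k=(T\setminus V_k)\cup U_k,\qquad \A=\{T,T_1,T_2,\dots\}.
\]
Every member of $\A$ meets $D_k$ in $U_k$ or in $V_k$, and $\rho(T_k)=|P(U_k)-P(V_k)|$. Thus $\sum_k\rho(T_k)/s_k<\infty$, and Lemma \ref{blocks} applies to
\[
  Y_k=(I_{T_k}-I_T)/s_k=(I_{U_k}-I_{V_k})/s_k .
\]
The resulting balance differs from $\sum_kY_k$ by a constant. It is not integrable, since the $Y_k$ have disjoint supports and $E|Y_k|\ge3/4$.
\end{proof}

\begin{example}
The conclusion of the conjecture fails for Lebesgue measure on the Borel subsets of $[0,1]$. On the subsets of $\{0,1,2,\dots\}$, it holds for every Poisson distribution, and it holds for the geometric distribution $P(\{n\})=(1-q)q^n$, $0<q<1$, iff $q<1/2$.
\end{example}

\begin{proof}
Lebesgue measure is not separated. In the discrete cases put $p_n=P(\{n\})>0$ and $r_n=\sum_{k>n}p_k$. Suppose that $r_n\le\lambda p_n$ for all $n\ge n_0$, where $\lambda<1$. If $U,V$ are disjoint and $P(U\cup V)$ is positive and small enough, then the least element $n$ of $U\cup V$ is at least $n_0$. Hence
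\[
  |P(U)-P(V)|\ge(1-\lambda)p_n\ge\tfrac12(1-\lambda)P(U\cup V),
\]
and $P$ is separated. This covers the Poisson distributions, for which $r_n/p_n\to0$, and the geometric distributions with $q<1/2$, for which $r_n/p_n=q/(1-q)$.

If $q\ge1/2$, then $p_k\le r_k$ for all $k$. As in Kakeya's classical argument, start with the remainder $p_n$ and, for $k=n+1,n+2,\dots$, subtract $p_k$ whenever the result is nonnegative. After step $k$ the remainder lies in $[0,r_k]$. So some subset of $\{n+1,n+2,\dots\}$ has the same probability as $\{n\}$. Since $n$ is arbitrary, $P$ is not separated.
\end{proof}

\begin{example}
The assumption that $P$ is not purely atomic cannot be dropped from Theorem \ref{thmAnon}.
\end{example}

\begin{proof}
On $\Zp\times\{0,1\}$, give $(k,0)$ and $(k,1)$ masses proportional to $16^{-k^2}$ and $(1+2^{-k})16^{-k^2}$. This $P$ is not separated. At the first level $k$ where two sets differ, their unnormalized masses differ by at least $2^{-k}16^{-k^2}$, which exceeds the total mass of all later levels. So distinct events have distinct prices, and every system is anonymous. By Lemmas \ref{ties} and \ref{fair}, $P$ is coherent in a complete system that is not contained in system $2F$.
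\end{proof}

Theorem 5 of \cite{SK} leaves room for balances with undefined expectation. For nonatomic $P$, every such random variable occurs.

\begin{theorem}
\label{thmBal}
Let $P$ be a nonatomic countably additive probability on a $\sigma$-field. A real random variable $X$ is a balance in some complete system in which $P$ is coherent iff $E[X]$ is zero or undefined.
\end{theorem}

\begin{proof}
Lemma \ref{mean} gives necessity and settles the case $E[X]=0$. Let $E[X]$ be undefined. On each of $\{X>0\}$ and $\{X\le0\}$, the measure $|X|\,dP$ is nonatomic, $\sigma$-finite and infinite. So each of these events can be partitioned into a sequence of pieces of measure $1$. Let $D_k$ be the union of the two $k$th pieces, so that $XI_{D_k}$ is integrable with expectation $0$.

Choose $T$ with $P(T\cap D_k)=P(D_k)/2$ for all $k$. Let $\A_k$ consist of the events $A$ that agree with $T$ outside $D_k$ and have $P(A\cap D_k)=P(D_k)/2$. These events have $\rho(A)=0$. Let $L_k$ be the linear span of $\{I_A-I_T:A\in\A_k\}$.

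If $U,V\subset D_k$ are disjoint and equally likely, choose $W\subset D_k\setminus(U\cup V)$ with $P(W)=P(D_k)/2-P(U)$. The members of $\A_k$ that meet $D_k$ in $U\cup W$ and in $V\cup W$ show that $I_U-I_V\in L_k$. A bounded function orthogonal to all these differences is a.s.\ constant on $D_k$. By the Hahn--Banach theorem, $L_k$ is dense among the functions in $L^1(D_k)$ with integral $0$. Choose $Y_k\in L_k$ with $E|XI_{D_k}-Y_k|\le2^{-k}$.

Let $\A$ consist of $T$ and, for each $k$, the finitely many members of $\A_k$ used in $Y_k$. By Lemma \ref{blocks}, $Y=\sum_kY_k$ is a balance in a complete system in which $P$ is coherent. The difference $X-Y$ is integrable with expectation $0$, so it is a balance in system $2$ by Lemma \ref{mean}(a). Merging gives the balance $X$.
\end{proof}

In the setting of Theorem \ref{thmBal}, if $E[X]$ is undefined, then for every real $t$ some coherent complete system has the balance $X-t$. This parallels Fine's result in utility theory that the Pasadena gamble can be given any value \cite{Fine}. Two values of $t$ cannot occur in one such system, so a nonatomic $P$ has no largest coherent complete system. A separated $P$ does have one, namely the intersection of systems $2F$ and $3$.

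\section{Alternatives to Coherence}
\label{secAlt}

Following \cite{Adams}, $P$ is \emph{rational} in $\Pi$ if no balance in $\Pi$ is negative everywhere. Call a set \emph{negligible} if it is contained in members of $\C$ of arbitrarily small price. Following \cite{SK}, $P$ is \emph{strongly coherent} in $\Pi$ if no balance in $\Pi$ is bounded above by a negative constant outside a negligible set. Theorem 6 of \cite{SK} shows that both notions agree with coherence in five particular systems. They do so in every complete system.

\begin{proposition}
\label{propAlt}
Let $P$ be a countably additive probability on a field, and let $\Pi$ be complete. Then coherence, strong coherence and rationality of $P$ in $\Pi$ are equivalent.
\end{proposition}

\begin{proof}
Each of the last two properties implies coherence. If either fails, some balance is negative a.s., because negligible sets have outer measure $0$. The expectation of this balance is defined and nonzero, so $P$ is incoherent by Lemma \ref{mean}(b).
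\end{proof}

\section{Conclusions}

Coherence in a complete system always requires $P$ to be a countably additive probability. Table \ref{tab1} lists what else it requires, according to Theorems \ref{thmHer}, \ref{thmAnon} and \ref{thmSep}. The first row contains the characterizations of systems $2$ and $3$ in \cite{SK}.

\begin{table}[ht]
  \centering
  \begin{tabular}{|c|c|c|c|}
    \hline
    $\C$ & $P$ & Complete $\Pi$ & Coherent iff each portfolio satisfies \\
    \hline
    field & any & hereditary & \eqref{eqHer} for some $F$ \\[0.25em]
    $\sigma$-field & not purely atomic & anonymous & \eqref{eq2F} \\[0.25em]
    $\sigma$-field & nonatomic & anonymous & $\sum_i|\alpha_i|P(A_i)(1-P(A_i))<\infty$ \\[0.25em]
    $\sigma$-field & separated & any & \eqref{eq2F} \\
    \hline
  \end{tabular}
  \caption{Coherence of a countably additive probability.}
  \label{tab1}
\end{table}

The conjecture of Stern and Kadane is false in general. On a $\sigma$-field its conclusion holds exactly for the separated probabilities. For a nonatomic probability on a $\sigma$-field, every random variable with undefined expectation gives a counterexample.

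Two questions remain. We have not determined which probabilities satisfy the conjecture on fields that are not $\sigma$-fields. Also, outside the cases in Table \ref{tab1}, our only necessary and sufficient condition for coherence in a complete system is Lemma \ref{mean}(b), which is stated in terms of balances. It would be useful to have one stated in terms of the individual bets.

\end{document}
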